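# A short proof for safe subgame solving: The Libratus bound without induction

Claude

*Autonomous unpublished manuscript*

**Brown and Sandholm proved that in a finite two-player zero-sum game with perfect recall, Estimated-Maxmargin solving of disjoint subgames, with value estimates accurate to Δ, comes within 2Δ of the least exploitability attainable by changing play in those subgames. Their proof is an induction over the opponent's decision points. We prove the same theorem with one comparison of expected payoffs in place of the induction. The comparison adapts a strategy-switching argument previously used for a single subgame.**

Programs for large imperfect-information games often compute a rough strategy in advance, called the blueprint, and refine it in the subgame that play reaches. Refinement can backfire, because the opponent may change which hands she brings into that subgame. Burch, Johanson, and Bowling showed that it is harmless if none of her hands gains value (*1*). The Maxmargin method goes further and maximizes the smallest reduction in value over her hands (*2*).

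The poker program Libratus measures these reductions against estimated values. The theorem supporting this choice says that an error of Δ in the estimates costs at most 2Δ in exploitability (*3*, *4*). Its proof in (*3*) first bounds the opponent's gain at the top of each subgame. It then carries the bound to the start of the game, using two kinds of successor sets, a level function, two base cases, and an inductive step of seven numbered equations. We know of no published proof of the theorem that avoids such an induction.

In this paper we remove that entire second stage. The proof never evaluates a decision point outside the subgames, and it assumes no earlier result on subgame solving.

## Proof approach

Let Player 2 (P2) be the one who solves subgames, and Player 1 (P1) the opponent. An *entry* is a situation, as P1 sees it, in which she arrives in a subgame. In poker it is a subgame together with her hand. For a P2 strategy $\rho$, let $CBV^{\rho}(I)$ be the most she can expect to win from entry $I$.

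Given an estimate $w(I)$ for each entry, Estimated-Maxmargin chooses P2's play in a subgame to maximize the smallest *margin* $w(I)-CBV^{\rho}(I)$ over the entries of that subgame (*5*). Call the resulting strategy $\sigma_2'$, and let $\sigma_2^*$ be the strategy whose values are being estimated. The proof has two steps.

(i) The solver could have chosen $\sigma_2^*$, whose margins are at least $-\Delta$. So no entry is worth over $2\Delta$ more against $\sigma_2'$ than against $\sigma_2^*$. This step is the same as in (*3*).

(ii) Whatever P1 plays against $\sigma_2'$, she can play the same way against $\sigma_2^*$ until a subgame begins, and optimally from then on. The two matches are identical up to that moment, and the moment comes at most once. So she expects at most $2\Delta$ less in the second match than in the first.

**Theorem 1** (*3*). *In a finite two-player zero-sum game with perfect recall, fix a P2 strategy $\sigma_2$ and a family of pairwise disjoint subgames. Among the P2 strategies that agree with $\sigma_2$ outside these subgames, let $\sigma_2^*$ have the least exploitability. Let $\Delta\ge0$, and suppose that $|w(I)-CBV^{\sigma_2^*}(I)|\le\Delta$ for every entry $I$. If $\sigma_2'$ follows $\sigma_2$ outside the subgames and uses Estimated-Maxmargin in whichever one is reached, then*

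$$\mathit{exp}(\sigma_2')\le \mathit{exp}(\sigma_2^*)+2\Delta .$$

The supplementary material gives the formal definitions and the full proof.

The idea behind step (ii) comes from work on related statements. The analysis of DeepStack splits the opponent's payoff into parts earned outside and inside one subgame (*6*), and Li and Huang do the same in multiplayer games (*7*). Both weight the gain at each entry by the probability that the opponent would reach it if she tried to. These weights can total far more than one. If P1 opens by choosing among $k$ subgames, each has weight one, and adding the bounds gives $2k\Delta$.

The closest work is that of Kubíček, Lisý, and Sandholm (*8*), who use an opponent that follows one best response outside a subgame and another inside it. Their theorem concerns a single subgame in which no entry becomes better for the opponent. We borrow their switching device. Our contribution is the observation that it replaces the whole induction in Theorem 1 when applied to all subgames at once. Each entry is then weighted by its actual probability in a single match, and these probabilities total at most one.

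## Evaluation on a small game

The shorter argument loses nothing in the constant. Suppose P1 secretly chooses A or B, and then P2 chooses Left or Right. Right pays P1 zero. Left pays her $1$ after A and $-\eta$ after B, where $\eta>0$. The subgame is everything after P1's move.

If P2 chooses Left with probability $x$, the two entries are worth $x$ and $-\eta x$, and his exploitability is $x$. Thus $\sigma_2^*$ has $x=0$. Take $w(A)=\Delta$ and $w(B)=-\Delta$, with $0<\Delta\le 1/2$. The margins are $\Delta-x$ and $\eta x-\Delta$, so the solver selects $x=2\Delta/(1+\eta)$. Since $\eta$ can be arbitrarily small, the factor 2 cannot be lowered.

## Conclusions

Theorem 1 follows from two facts: the opponent gains at most $2\Delta$ at any entry, and a play of the game passes through at most one entry. This also explains why the bound depends on neither the depth of the game nor the number of subgames.

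## REFERENCES AND NOTES

1. N. Burch, M. Johanson, M. Bowling, Solving imperfect information games using decomposition, in *AAAI Conference on Artificial Intelligence* (2014), pp. 602–608. The safety theorem there is also proved by induction.
2. M. Moravčík, M. Schmid, K. Ha, M. Hladík, S. Gaukrodger, Refining subgames in large imperfect information games, in *AAAI Conference on Artificial Intelligence* (2016).
3. N. Brown, T. Sandholm, Superhuman AI for heads-up no-limit poker: Libratus beats top professionals. *Science* **359**, 418–424 (2018). doi:10.1126/science.aao1733. See Theorem 1 and supplementary equations S1 to S8.
4. N. Brown, T. Sandholm, Safe and nested subgame solving for imperfect-information games. *Adv. Neural Inf. Process. Syst.* **30**, 689–699 (2017). Theorem 2 of the version arXiv:1705.02955 states the bound for games without private actions. That restriction is not needed here.
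5. As in note 47 of (*3*), the solver is assumed to attain this maximum. Ties may be broken arbitrarily.
6. M. Moravčík *et al*., DeepStack: Expert-level artificial intelligence in heads-up no-limit poker. *Science* **356**, 508–513 (2017), supplementary material.
7. B. Li, L. Huang, Safe subgame resolving in multiplayer games. arXiv:2611.25981 (2026). They note that the weights total at most one for a single subgame preceded only by public player actions.
8. O. Kubíček, V. Lisý, T. Sandholm, Equilibrium refinements improve subgame solving in imperfect-information games. arXiv:2601.17131 (2026), Theorem 1, which credits (*6*) as its inspiration.
9. B. H. Zhang, T. Sandholm, Subgame solving without common knowledge. arXiv:2106.06068 (2021).

## SUPPLEMENTARY MATERIAL

### Notation and background

The game is a finite tree with moves by P1, P2, and chance. A strategy gives a distribution over actions at each information set (infoset) where its player acts. When P1 plays $\tau$ and P2 plays $\rho$, P1's expected payoff is $u(\tau,\rho)$, and her expected payoff starting from node $h$ is $v(h;\tau,\rho)$. The exploitability $\mathit{exp}(\rho)$ is $\max_\tau u(\tau,\rho)$ minus the value of the game to P1.

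The *record* of a node lists P1's moves on the path to it, each as an infoset and an action. By perfect recall, all nodes of an infoset where P1 acts have the same record.

A *subgame* is a set $S$ of nodes that contains every descendant of its nodes and every infoset that it meets. Its *roots* are its nodes with no proper ancestor in $S$. Because the given subgames are disjoint, the proper ancestors of a root lie outside all of them. In particular, a play meets at most one root.

Group the roots of each subgame by their records. The groups are the *entries*. In (*3*), every root is preceded by a P1 move, with a one-action move inserted where necessary, and margins are indexed by the infoset and action $(I_1,a_S)$ of that move. These are our entries, since by perfect recall the last move in a record determines the record.

From now on, every P2 strategy agrees with $\sigma_2$ outside the subgames. For a root $h$, the product $q(h)$ of the chance and P2 probabilities on the path to $h$ is then the same for all of them. Let $q(I)=\sum_{h\in I}q(h)$. Entries with $q(I)=0$ are never reached and have no conditional value, so we disregard them. For the others, define

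$$v(I;\tau,\rho)=\sum_{h\in I}\frac{q(h)}{q(I)}\,v(h;\tau,\rho),\qquad CBV^{\rho}(I)=\max_\tau v(I;\tau,\rho).$$

The margins of a subgame depend on $\rho$ only through its play in that subgame. Solving a subgame on arrival therefore gives the same strategy $\sigma_2'$ as solving them all beforehand.

### Further details of the value definition

This section only reconciles two definitions, and the proof of Theorem 1 does not use it. We defined $CBV^\rho(I)$ as a maximum, following (*9*) and the informal description in (*3*). The supplement of (*3*) defines it as $v(I;\beta,\rho)$ for a counterfactual best response $\beta$. At each infoset $J$ where P1 acts, such a $\beta$ uses only actions that maximize

$$Q(J,a)=\sum_{g\in J}q^\rho(g)\,v(g\cdot a;\beta,\rho).$$

Here $g\cdot a$ is the child of $g$ under action $a$, and $q^\rho(g)$ is the product of the chance and P2 probabilities on the path to $g$.

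The definitions agree by the standard one-shot deviation argument. Among the maximizers $\tau$ of $v(I;\tau,\rho)$, take one that differs from $\beta$ at the fewest infosets. If $\tau\ne\beta$, choose an infoset $J$ of longest record where they differ, and replace $\tau(J)$ by $\beta(J)$. The two strategies agree below $J$, so the value changes by a nonnegative multiple of $\sum_a[\beta(J,a)-\tau(J,a)]\,Q(J,a)\ge0$. We obtain a maximizer with fewer differences, a contradiction. Hence $\beta$ is a maximizer.

### Proof of Theorem 1

In each subgame, the play of $\sigma_2^*$ has all margins at least $-\Delta$. The play of $\sigma_2'$ maximizes the smallest margin, so it does too. Hence, at every entry $I$,

$$CBV^{\sigma_2'}(I)\;\le\; w(I)+\Delta\;\le\; CBV^{\sigma_2^*}(I)+2\Delta. \tag{S1}$$

Let $\tau$ be a best response to $\sigma_2'$. Let $\tau^*$ follow $\tau$ outside the subgames and, from each entry $I$ onward, follow a strategy attaining $CBV^{\sigma_2^*}(I)$. These instructions never conflict. Indeed, an infoset where P1 acts inside a subgame has a single record, and the part of that record outside the subgame identifies the entry.

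The profiles $(\tau,\sigma_2')$ and $(\tau^*,\sigma_2^*)$ agree outside the subgames, so plays that never enter one contribute equally to their payoffs. Both profiles reach a root $h\in I$ with probability $t(I)q(h)$, where $t(I)$ is the product of the probabilities that $\tau$ gives to the moves in the record of $I$. Thus both reach $I$ with probability $p(I)=t(I)q(I)$, and

$$u(\tau,\sigma_2')-u(\tau^*,\sigma_2^*)\;=\;\sum_I p(I)\Big[v(I;\tau,\sigma_2')-CBV^{\sigma_2^*}(I)\Big]\;\le\;2\Delta. \tag{S2}$$

The inequality holds because each bracket is at most $2\Delta$ by (S1), and $\sum_I p(I)\le1$ since a play meets at most one root. As $\tau$ is a best response to $\sigma_2'$ and $\tau^*$ is one possible response to $\sigma_2^*$, the left side of (S2) is at least $\mathit{exp}(\sigma_2')-\mathit{exp}(\sigma_2^*)$. □
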